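# The Minimax Regret of Branching Experts with Partial Feedback against Oblivious Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

In the branching experts problem, new experts split off from existing ones during the game and inherit their past losses. We determine the minimax regret of this problem under partial feedback, up to universal constants, for oblivious adversaries and exact inheritance. With $T$ steps, $N\ge2$ experts born at $M$ distinct steps, and undirected feedback graphs of independence number at most $\alpha\le N$, it is
$$\Theta\left(\min\left\{T,\sqrt{T\log\tbinom{N+\alpha M}{N}}\right\}\right).$$
For bandit feedback this is $\Theta(\min\{T,\sqrt{NT\log(1+M)}\})$, whereas the previous upper bound could grow polynomially in $M$. Bandit feedback alone and unrestricted branching alone each cost $\sqrt{NT}$, but together they cost $\sqrt{NT\log N}$ when $T\ge N\log N$. A parameter-free algorithm attains the bandit rate. On i.i.d. losses with a unique best expert, the same algorithm has logarithmic pseudo-regret, independent of $M$. Finally, for $K\le\min\{N,T\}$ i.i.d. tasks with one benchmark expert, the minimax bandit regret under unrestricted branching is $\Theta(\min\{T,\sqrt{NT\log(1+K)}\})$.

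**Keywords:** Branching Experts; Bandits; Feedback Graphs; Best of Both Worlds

## 1. Introduction

In prediction with expert advice, a learner follows one of $N$ experts at each of $T$ steps and is compared with the best expert in hindsight. The optimal regret has order $\sqrt{T\log N}$ if all losses are observed. It has order $\sqrt{NT}$ under bandit feedback, where only the chosen expert's loss is observed.

In the branching version of the problem (Gofer et al., 2013), experts appear gradually. Each newcomer has behaved like an existing expert so far, but may behave differently from then on. Wu et al. (2021) compared the cost of branching in adversarial, stochastic and multi-task settings. Their motivating stochastic example is a bandit problem in which clusters of arms are gradually told apart, but their results assume full information.

We ask what branching costs when feedback is partial. There are two natural guesses. Under full information, $M$ branching steps multiply the regret by roughly $\sqrt M$, and the same might happen for bandits. On the other hand, the full-information regret never exceeds order $\sqrt{NT}$, which a bandit learner pays anyway, so branching might be free.

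Both guesses are wrong. The table gives the minimax rates against oblivious adversaries, for exact inheritance and large $T$. The bottom right entry is new.

| | No branching | $M$ branching steps |
|---|---|---|
| Full information | $\sqrt{T\log N}$ | $\sqrt{TM\log(1+N/M)}$ |
| Bandit | $\sqrt{NT}$ | $\sqrt{NT\log(1+M)}$ |

All four entries are cases of one formula, $\sqrt{T\log\binom{N+\alpha M}{N}}$. Here $\alpha$ bounds the independence number of the undirected feedback graphs, and we prove the formula for every $1\le\alpha\le N$.

### 1.1. Related Works

#### 1.1.1. Branching and Growing Sets of Experts

The full-information rates are essentially known from Gofer et al. (2013) and Wu et al. (2021). Cohen and Mannor (2017) treat approximate covers of large expert sets. For bandit feedback, Gofer et al. (2013) analyze a variant of Exp3. Its bound depends polynomially on the logarithm of the product of the degrees along the best branch. This logarithm can have order $M$, so for $M$ of order $N$ the bound is no better than $N\sqrt T$.

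Mourtada and Maillard (2017) compete, under full information, with sequences that switch to an expert only when it arrives. Our upper bounds use this benchmark. Stochastic bandits with arriving arms are studied by Ghalme et al. (2021) and Zheng et al. (2026). Podimata and Slivkins (2021) let the learner split arms in a known metric space, whereas our tree is chosen by the environment.

#### 1.1.2. Bandits and Feedback Graphs

Auer et al. (2002) proved an $\mathcal O(\sqrt{NT\log N})$ upper bound and an $\Omega(\sqrt{NT})$ lower bound for a fixed set of arms. Audibert and Bubeck (2009) removed the logarithm with the implicitly normalized forecaster, on which our algorithms are built. Mannor and Shamir (2011) introduced feedback graphs. Without branching, the optimal rate is $\sqrt{\alpha T\log(1+N/\alpha)}$. The upper bound is due to Eldowa et al. (2023), whose tuning of the Tsallis exponent we borrow, and the matching lower bound is due to Chen et al. (2024).

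#### 1.1.3. Best of Both Worlds

For a fixed set of arms, Tsallis-INF is optimal in both adversarial and stochastic settings (Zimmert and Seldin, 2021). We use the self-bounding argument of that work and of Wei and Luo (2018). Arm-dependent learning rates appear, for example, in Ito (2021) and Jin et al. (2023).

### 1.2. Roadmap

Section 3 gives two algorithms. The first is for bandit feedback. It runs each expert on its own clock, needs no tuning, and works in both worlds. The second is tuned and handles feedback graphs. Section 4 applies the second algorithm to a sequence of stochastic tasks. Section 5 shows that, under bandit feedback, an adaptive adversary costs at most a further logarithmic factor. Section 6 gives the lower bounds.

### 1.3. Contribution

Conceptually, we find the price of branching at every level of feedback between full information and bandit. The regret grows polynomially in $M$ until $\alpha M$ reaches $N$, and logarithmically afterwards.

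Technically, the main new ingredient is the lower bound in the second regime. It forces the learner to re-examine each expert whenever that expert's age doubles, using a tree that does not disclose which examinations matter. On the algorithmic side, we show that individual clocks pay exactly this price without knowing $N$, $M$ or $T$.

## 2. Preliminaries

Write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown, and all implicit constants are universal. Let $\Lambda(A,B)=\log\binom{A+B}{A}$, which is symmetric in $A$ and $B$. The standard binomial estimates give
$$\Lambda(A,B)=\Theta\big(A\log(1+B/A)\big)\qquad\text{for }1\le A\le B.\tag{1}$$

**Branching.** There are $N\ge2$ experts and loss vectors $\ell_1,\dots,\ell_T\in[0,1]^N$. Expert $i$ is born at step $b_i\in[T]$ and stays active afterwards. The active set is $H_t=\{i:b_i\le t\}$, and $H_1\neq\emptyset$. Each expert with $b_i>1$ has a parent in $H_{b_i-1}$. The number of distinct birth steps, including step 1, is the number $M$ of *branching steps*. Thus $M\le\min\{N,T\}$, and $M=1$ is the classical problem.

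The *lineage* of $i$ consists of $i$ and its ancestors. Its size is the *depth* of $i$, which is at most $M$. The *representative* $\pi_t(i)$ is the youngest member of the lineage that belongs to $H_t$. As in Wu et al. (2021), inheritance may be approximate. We assume the following throughout.

**Assumption 2.1** *For some $\varepsilon\ge0$, we have $|\ell_{s,i}-\ell_{s,\pi_t(i)}|\le\varepsilon$ for all $i$ and all $s<t\le T$.*

**Feedback.** At step $t$, the learner is told the newborn experts and their parents, and draws $i_t$ from a distribution $p_t$ on $H_t$. It then sees an undirected graph $G_t$ on $H_t$, together with the losses of $i_t$ and its neighbors. Complete graphs give full information, and edgeless graphs give bandit feedback.

Let $P_{t,i}$ be the $p_t$-probability of $i$ and its neighbors. We use the unbiased estimate
$$\hat\ell_{t,i}=\ell_{t,i}\,\mathbf 1[i\text{ is observed at step }t]/P_{t,i}.$$
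The expected regret is $\mathbb E[\sum_t\ell_{t,i_t}-\min_i\sum_t\ell_{t,i}]$.

**Environments.** In the *adversarial setting*, the losses, tree and graphs are fixed before the game. Only Section 5 departs from this obliviousness.

In the *stochastic setting with $K$ tasks*, $[T]$ is divided into $K$ fixed intervals. The loss vectors are independent, and identically distributed within each interval. Births and parents at step $t$ may depend on earlier losses and on the environment's own randomness. For $K=1$, let $\mu=\mathbb E\ell_t$, let $i^*$ minimize $\mu_i$, and put $\Delta_i=\mu_i-\mu_{i^*}$ and $\Delta=\min_{i\ne i^*}\Delta_i$. The pseudo-regret is $\mathbb E\sum_t\Delta_{i_t}$.

**Paths.** A *path* is a sequence $u=(u_1,\dots,u_T)$ with $u_t\in H_t$ such that $u_t\ne u_{t-1}$ only if $u_t$ is born at step $t$. Its *size* is the number of distinct experts in it. The regret against $u$ is $\sum_t(\ell_{t,i_t}-\ell_{t,u_t})$.

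The representatives of an expert $i$ of depth $d$ form a path of size $d$. Apply Assumption 2.1 at time $t+1$ whenever $\pi_{t+1}(i)=\pi_t(i)$, and note that $\pi_T(i)=i$. This gives
$$\sum_t\ell_{t,\pi_t(i)}\le\sum_t\ell_{t,i}+\varepsilon T+d-1.\tag{2}$$
It therefore suffices to compete with paths. Our algorithms do so without looking at the parents.

## 3. Single-task learning

Both algorithms follow one template. Each active expert has a positive score. It also has a convex decreasing potential $\psi_{t,i}:(0,\infty)\to(0,\infty)$, where $-\psi'_{t,i}$ decreases continuously and strictly from $\infty$ to $0$. Step $t$ proceeds as follows.

1. Give each newborn expert $i$ an initial score $w_i>0$.
2. Subtract from all scores the unique real number $c_t$ for which the resulting scores $x_{t,i}$ are positive and the numbers $p_{t,i}=-\psi'_{t,i}(x_{t,i})$ sum to one.
3. Play $i_t\sim p_t$, and add to each score an increment $y_{t,i}$ that keeps it positive.

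**Algorithm 1.** This algorithm is for bandit feedback. Expert $i$ has a clock $a_{t,i}$, equal to 1 at birth. Let $n_t$ be the number of births at step $t$, and set
$$\psi_{t,i}(x)=\frac{16a_{t,i}}{x},\qquad w_i=4\sqrt{n_{b_i}}.$$
Call $i$ *heavy* at step $t$ if $p_{t,i}>1/2$, and *light* otherwise. If there is a heavy expert $j$, let $y_{t,i}=\hat\ell_{t,i}-\hat\ell_{t,j}$. Otherwise let $y_{t,i}=\hat\ell_{t,i}$. After the step, advance the clock of every light expert by one.

The scores stay positive because $x_{t,i}=4\sqrt{a_{t,i}/p_{t,i}}\ge4$ and $y_{t,i}\ge-2$. The first guarantee is proved in Appendix A.2.

**Theorem 1** *In the adversarial setting with bandit feedback, Algorithm 1 has expected regret $\mathcal O(\sqrt{NT\log(1+M)})$ against every path. Its expected regret against the best expert is $\mathcal O(\sqrt{NT\log(1+M)}+\varepsilon T)$.*

The logarithm counts the doublings of a clock between $T/M$ and $T$. On i.i.d. losses the same algorithm does much better, as we prove in Appendix A.3.

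**Theorem 2** *In the stochastic setting with one task and bandit feedback, suppose that $\Delta>0$ and $\varepsilon\le\Delta/2$. Then Algorithm 1 has pseudo-regret $\mathcal O\big(\sum_{i\ne i^*}\log(eT)/\Delta_i\big)$.*

This is the usual bound for a fixed set of arms, and it does not involve $M$.

**Algorithm 2.** This algorithm is given $T$, an upper bound $N$ on the number of experts, and integers $\alpha,D\in[N]$. It uses $y_t=\hat\ell_t$ and, for all experts and steps,
$$\psi(x)=\frac{\big(\eta(1-q)x\big)^{-q/(1-q)}}{\eta q},\qquad w=\frac{(N/D)^{1-q}}{\eta(1-q)}.$$
Let $\kappa=1/(2+|\log(\alpha D/N)|)$. We take $q=\kappa$ if $\alpha D\ge N$, and $q=1-\kappa$ otherwise. The learning rate is given by
$$\eta^2=\frac{2N^{1-q}D^q}{q(1-q)\,T\alpha^q}.$$
We prove the following in Appendix A.4.

**Theorem 3** *In the adversarial setting, suppose that every $G_t$ has independence number at most $\alpha$. Then Algorithm 2 has expected regret $\mathcal O(\sqrt{T\Lambda(N,\alpha D)})$ against every path of size at most $D$. Against every expert of depth at most $D$, its expected regret is $\mathcal O(\sqrt{T\Lambda(N,\alpha D)}+\varepsilon T)$.*

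Taking $D=M$ covers all experts. The theorem is stronger when the best expert is shallow, since branching elsewhere matters only through $N$. It also applies when each expert recommends one of $\alpha$ actions and only the played action's loss is seen, because experts who agree form a clique.

## 4. Learning several tasks

Wu et al. (2021) found that branching is harmless in one stochastic task but becomes costly over several. We determine this cost under bandit feedback. Our benchmark is a single expert across all tasks. We do not treat their more general model with task-specific predictors.

Within a task, two experts who have agreed for a while will rarely disagree later. Hence the lineage of the best expert can be replaced by a path of size at most $K+1$, however deep that lineage is. This gives the following result, proved in Appendix B.1.

**Theorem 4** *Consider the stochastic setting with $K\le\min\{N,T\}$ tasks and bandit feedback. Algorithm 2 with $\alpha=N$ and $D=\min\{K+1,N\}$ has expected regret $\mathcal O(\sqrt{NT\log(1+K)}+\varepsilon T)$.*

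The algorithm needs $N$, $T$ and $K$, but not the task boundaries.

## 5. Adaptive case

Suppose now that births, parents and losses may depend on the learner's earlier actions, with the final loss table still satisfying Assumption 2.1. The adversary can then build the best lineage from experts whose losses happened to be overestimated.

We counter this with implicit exploration (Neu, 2015), at a rate that decreases with age. In Algorithm 1, replace $\hat\ell$ by
$$\tilde\ell_{t,i}=\frac{\ell_{t,i}\mathbf 1[i_t=i]}{p_{t,i}+\gamma_{t,i}},\qquad\gamma_{t,i}=\frac{\lambda}{t-b_i+1},\qquad\lambda=\sqrt{T/N}.$$

**Theorem 5** *With bandit feedback and known $N$ and $T$, this variant has expected regret $\mathcal O(\sqrt{NT}\log(NT)+\varepsilon T)$ against an adaptive adversary.*

The proof is in Appendix B.2. We do not determine the optimal logarithmic factor in this case.

## 6. Lower Bounds

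### 6.1. Adversarial setting

Our main lower bound is proved in Appendix C.

**Theorem 6** *Let $N\ge2$, $1\le\alpha\le N$ and $1\le M\le\min\{N,T\}$. For every learner, there is an oblivious environment with $\varepsilon=0$, at most $N$ experts, at most $M$ branching steps, and graphs of independence number at most $\alpha$, on which the expected regret is*
$$\Omega\big(\min\{T,\sqrt{T\Lambda(N,\alpha M)}\}\big).$$
*This holds even if the birth steps and graphs are announced in advance. For $\alpha=N$, it holds with bandit feedback.*

Regret never exceeds $T$, so Theorems 3 and 6 establish the minimax formula in the abstract. By (1), they also show that Algorithm 1 is optimal for bandit feedback.

When $\alpha M=\mathcal O(N)$, it suffices to concatenate hard games and let each winner be the parent in the next game. This uses each expert only once, and cannot give more than $\sqrt{NT}$.

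To go further, we use each expert at many time scales. Take dyadic time intervals of $L$ different lengths, and light each interval with probability $1/L$. In a lit interval, one expert born in the first half has a small advantage during the second half. Each expert must now be tested at about $L$ different ages, and no test substitutes for another. We choose parents so that one lineage collects the advantage of every maximal lit interval. This choice uses only intervals that have already ended, so the tree tells the learner nothing useful.

### 6.2. Stochastic setting

Our constructions are i.i.d. between branching steps, so they also match Theorem 4.

**Theorem 7** *Let $N\ge2$ and $1\le K\le\min\{N,T\}$. For every learner with bandit feedback, there is a stochastic environment with $\varepsilon=0$, at most $N$ experts and at most $K$ tasks, on which the expected regret is $\Omega(\min\{T,\sqrt{NT\log(1+K)}\})$.*

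In these environments the benchmark expert need not be best in every individual task.

## Appendix A. Proofs for Section 3

### A.1. Analysis of the template

**Lemma 8** *Define*
$$\sigma_{t,i}=\psi_{t+1,i}(x_{t,i}+y_{t,i})-\psi_{t,i}(x_{t,i})+p_{t,i}y_{t,i}.$$
*On every run of the template, every path $u$ satisfies*
$$\sum_t\big(\langle p_t,y_t\rangle-y_{t,u_t}\big)\le\sum_t\sum_{i\in H_t}\sigma_{t,i}+\sum_i\psi_{b_i,i}(w_i)+\sum_{i\in u}w_i,$$
*where the last sum is over the distinct experts of $u$.*

**Proof** Perform one extra normalization at step $T+1$, with no births. Let $\tilde x_{t,i}=x_{t,i}+c_t>0$ be the scores before normalization. Put
$$F_t=\sum_{i\in H_t}\psi_{t,i}(x_{t,i}),\qquad\tilde F_t=\sum_{i\in H_t}\psi_{t,i}(\tilde x_{t,i}).$$
The function $c\mapsto c-\sum_i\psi_{t,i}(\tilde x_{t,i}-c)$ is concave, and its derivative vanishes at $c_t$. Comparing its values at $c_t$ and $0$ gives $c_t\ge F_t-\tilde F_t$.

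By definition, $\tilde F_1=\sum_{i:b_i=1}\psi_{1,i}(w_i)$ and
$$\tilde F_{t+1}=F_t-\langle p_t,y_t\rangle+\sum_{i\in H_t}\sigma_{t,i}+\sum_{i:b_i=t+1}\psi_{b_i,i}(w_i).$$
Summing and using $F_{T+1}\ge0$, we obtain
$$\sum_{t=1}^{T+1}c_t\ge\sum_{t=1}^T\langle p_t,y_t\rangle-\sum_{t,i}\sigma_{t,i}-\sum_i\psi_{b_i,i}(w_i).$$

Now follow the score along $u$, with $u_{T+1}=u_T$. Initially $x_{1,u_1}=w_{u_1}-c_1$. Since $x_{t,u_t}+y_{t,u_t}>0$,
$$x_{t+1,u_{t+1}}\le x_{t,u_t}+y_{t,u_t}-c_{t+1}+w_{u_{t+1}}\mathbf 1[u_{t+1}\ne u_t].$$
The final score is positive, so $\sum_{t=1}^{T+1}c_t\le\sum_ty_{t,u_t}+\sum_{i\in u}w_i$. The two bounds on $\sum_tc_t$ prove the lemma. ∎

### A.2. Proof of Theorem 1

For a heavy expert, $y_{t,i}=0$ and the clock does not move, so $\sigma_{t,i}=0$. For a light expert, drop the indices and use $p=16a/x^2$ and $x+y\ge x/2$:
$$\sigma=\frac{16(a+1)}{x+y}-\frac{16a}{x}+py=\frac{py^2+16}{x+y}\le\frac{py^2+16}{2}\sqrt{\frac pa}.$$
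The increment $y$ is a difference of two nonnegative numbers, whose conditional second moments are at most $1/p$ and $2$. Thus $py^2$ has conditional expectation at most $1+2p\le2$, and $\sigma$ has conditional expectation at most $9\sqrt{p/a}$.

A batch of $n$ experts born together contributes $4\sqrt n$ to the second sum in Lemma 8. It contributes at most $4\sqrt n$ to the third, because a path contains at most one expert of the batch. Also $\sum_t\sqrt{n_t}\le\sqrt{NM}$.

Subtracting a common number from all estimates does not change the left side of Lemma 8. By unbiasedness, every fixed path therefore satisfies
$$\mathbb E\sum_t(\ell_{t,i_t}-\ell_{t,u_t})\le9\,\mathbb EQ+8\sqrt{NM},\qquad Q=\sum_{(t,i):\ i\text{ light at }t}\sqrt{\frac{p_{t,i}}{a_{t,i}}}.\tag{3}$$

We bound $Q$ on every run. For each expert, each clock value in $[T]$ occurs at most once in this sum. By Cauchy–Schwarz and $\sum_{t,i}p_{t,i}=T$, the terms with $a_{t,i}>T/M$ contribute at most
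$$\Big(TN\sum_{T/M<a\le T}\frac1a\Big)^{1/2}\le\sqrt{NT(1+\log M)}.$$

For the other terms, fix a batch of $n$ experts born at step $b$, and an integer $k\ge0$ with $2^k\le T/M$. Consider the terms of this batch with $2^k\le a_{t,i}<2^{k+1}$. Their values $1/a_{t,i}$ sum to at most $n$.

At each step, at least one of any two experts is light. So the clocks of any two members of the batch sum to at least $2+t-b$ at step $t$. From step $b+2^{k+2}$ on, only one member can still have a clock below $2^{k+1}$, and it supplies at most $2^k$ of the terms considered. Hence the values $p_{t,i}$ in these terms sum to at most $2^{k+2}+2^k$.

By Cauchy–Schwarz, these terms contribute at most $\sqrt{5n2^k}$. Summing over $k$ gives at most $8\sqrt{nT/M}$, and summing over batches gives at most $8\sqrt{NT}$. Thus
$$Q\le\sqrt{NT(1+\log M)}+8\sqrt{NT}.\tag{4}$$
The theorem follows from (2), (3), (4) and $M\le\min\{N,T\}$. ∎

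### A.3. Proof of Theorem 2

Let $u_t$ be the active expert of smallest mean, with ties broken by earliest birth and then by index. This is a path determined by the environment, so (3) applies conditionally on the environment. Both $u_t$ and $i_t$ are independent of $\ell_t$. The pseudo-regret $\bar R$ therefore satisfies
$$\bar R\le9\,\mathbb EQ+8N+\mathbb E\sum_t\Delta_{u_t}.$$

For $i\ne i^*$, we have $\Pr(|\ell_{s,i}-\ell_{s,i^*}|>\varepsilon)\ge\Delta_i-\varepsilon\ge\Delta_i/2$. Assumption 2.1 then gives $\Pr(\pi_t(i^*)=i)\le(1-\Delta_i/2)^{t-1}$. Since $\Delta_{u_t}\le\Delta_{\pi_t(i^*)}$, it follows that $\mathbb E\sum_t\Delta_{u_t}\le2N$.

To bound $Q$, use $9\sqrt{p/a}\le pg/4+81/(ga)$. Take $g=\Delta_i$ for $i\ne i^*$, and $g=\Delta$ for $i^*$. When $i^*$ is active and light, $p_{t,i^*}\Delta\le\sum_ip_{t,i}\Delta_i$. Each clock value occurs at most once per expert, so
$$9\,\mathbb EQ\le\frac{\bar R}2+162(1+\log T)\sum_{i\ne i^*}\frac1{\Delta_i}.$$
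Rearranging and using $N\le2\sum_{i\ne i^*}1/\Delta_i$ completes the proof. ∎

### A.4. Proof of Theorem 3

Writing $p=-\psi'(x)$, differentiation gives
$$p=(\eta(1-q)x)^{-1/(1-q)},\qquad\psi(x)=\frac{p^q}{\eta q},\qquad\psi''(x)=\eta p^{2-q}.$$
Since $\psi''$ decreases and $\hat\ell_{t,i}\ge0$, Taylor's theorem yields $\sigma_{t,i}\le\frac\eta2p_{t,i}^{2-q}\hat\ell_{t,i}^2$.

We use the standard inequality $\sum_ip_{t,i}/P_{t,i}\le\alpha$. To see it, give each vertex $i$ an independent exponential variable of rate $p_{t,i}$. The vertices whose variable is smallest in their closed neighborhood form an independent set, and its expected size is the sum in question.

Now $p_{t,i}\le P_{t,i}$ and Hölder's inequality give the variance bound of Eldowa et al. (2023):
$$\sum_i\frac{p_{t,i}^{2-q}}{P_{t,i}}\le\sum_i\Big(\frac{p_{t,i}}{P_{t,i}}\Big)^qp_{t,i}^{1-q}\le\alpha^q.$$

The initial score satisfies $-\psi'(w)=D/N$. By Lemma 8, the expected regret against a path of size at most $D$ is at most
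$$\frac{\eta T\alpha^q}2+N\psi(w)+Dw=\frac{\eta T\alpha^q}2+\frac{N^{1-q}D^q}{\eta q(1-q)}=\sqrt{\frac{2TN^{1-q}(\alpha D)^q}{q(1-q)}}.$$

Let $A=\min\{N,\alpha D\}$ and $B=\max\{N,\alpha D\}$. Our choice of $q$ gives
$$N^{1-q}(\alpha D)^q=A(B/A)^\kappa\le eA,\qquad\frac1{q(1-q)}\le2\big(2+\log(B/A)\big).$$
The first claim follows from (1). The second follows from (2), because the depth is at most $\min\{D,T\}\le\sqrt{AT}$. ∎

## Appendix B. Proofs for Sections 4 and 5

### B.1. Proof of Theorem 4

Let $h$ be the best expert in hindsight, and fix an integer $s\ge1$. Say that two experts *disagree* at a step if their losses differ by more than $\varepsilon$.

For each task $k$ of length $T_k>s$, let $t_k$ be its $(s+1)$-st step, and put $r_k=\pi_{t_k}(h)$. These experts occur in order along the lineage of $h$. Let $u$ start at $\pi_1(h)$ and move to each $r_k$ at its birth. This path has size at most $D$ and depends only on the environment. Applying Theorem 3 conditionally on the environment bounds the expected regret against $u$ by $\mathcal O(\sqrt{NT\log(1+K)})$.

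It remains to count the disagreements between $u_t$ and $h$. At most $Ks$ of them occur in the first $s$ steps of the tasks. At a step $t\ge t_k$ of task $k$, we have $u_t=r_j$ for some $j\ge k$. If $j>k$, then $t<t_j$, and Assumption 2.1 rules out a disagreement. If $j=k$, the same assumption says that $r_k$ and $h$ never disagree in the first $s$ steps of the task.

For a fixed pair of experts, let $Z$ be their number of disagreements in task $k$ if none occurs in its first $s$ steps. Otherwise let $Z=0$. Given the number of disagreements, their positions are uniformly distributed. Hence $\Pr(Z\ge z)\le e^{-zs/T_k}$ for all $z>0$. A union bound and integration show that the maximum of $Z$ over all pairs has expectation at most $(T_k/s)(1+2\log N)$. Therefore
$$\mathbb E\sum_t(\ell_{t,u_t}-\ell_{t,h})\le\varepsilon T+Ks+\frac Ts(1+2\log N).$$

With $s=\lceil\sqrt{T\log(1+N)/K}\rceil$, the right side is $\varepsilon T+\mathcal O(\sqrt{KT\log(1+N)})$. Finally, $K\log(1+N)\le N\log(1+K)$, because $x/\log(1+x)$ is increasing. ∎

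### B.2. Proof of Theorem 5

Let $u$ be the path of representatives of the best expert. Lemma 8 and (4) hold on every run. Since $0\le\tilde\ell\le\hat\ell$, the bound on the conditional expectation of $\sigma_{t,i}$ also remains valid. Thus
$$\mathbb E\sum_t\big(\langle p_t,\tilde\ell_t\rangle-\tilde\ell_{t,u_t}\big)=\mathcal O\big(\sqrt{NT\log(1+N)}\big).$$
The bias in the learner's loss is
$$\mathbb E\sum_t\big(\ell_{t,i_t}-\langle p_t,\tilde\ell_t\rangle\big)\le\mathbb E\sum_t\sum_{i\in H_t}\gamma_{t,i}\le\lambda N(1+\log T).$$

For the path we use the exponential-moment argument of Neu (2015). If $0<\beta\le\gamma_{t,i}$ and $v=\beta\hat\ell_{t,i}$, then $\beta\tilde\ell_{t,i}\le v/(1+v)\le\log(1+v)$. Hence $\exp(\beta(\tilde\ell_{t,i}-\ell_{t,i}))$ has conditional expectation at most one.

Number the experts in order of birth. For $i\in[N]$ and $a\in[T]$, put
$$U_{i,a}=\frac\lambda a\sum_{t=b_i}^{\min\{T,\,b_i+a-1\}}(\tilde\ell_{t,i}-\ell_{t,i}).$$
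Then $\mathbb Ee^{U_{i,a}}\le1$, so $\mathbb E\max_{i,a}U_{i,a}\le\log(NT)$.

A path consists of segments that begin at births and have total length $T$. Consequently
$$\mathbb E\sum_t(\tilde\ell_{t,u_t}-\ell_{t,u_t})\le\frac T\lambda\log(NT).$$
Adding the three bounds and applying (2) proves the theorem. ∎

## Appendix C. Proofs for Section 6

Both constructions divide $[T]$ into $J\le T$ consecutive blocks of length $\lfloor T/J\rfloor$ or $\lceil T/J\rceil$. Each block has at most $2T/J$ steps, and any two lengths differ by a factor of at most two. Experts are born only at the starts of blocks, and the graphs are deterministic.

Some hidden random choices determine the tree and the mean losses. Given these choices, the losses of active experts are independent Bernoulli variables. Before its birth, an expert's losses are copies of its parent's, so Assumption 2.1 holds with $\varepsilon=0$. Everything is drawn before the game. By averaging, it suffices to bound the expected regret of a deterministic learner on this random environment.

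### C.1. One time scale

For $J=1$, the next lemma gives the rate of Chen et al. (2024). We include a proof that covers all horizons. Joining hard games through their winners follows the full-information lower bounds for branching experts.

**Lemma 9** *Let $k\ge1$, $m\ge2$ and $1\le J\le T$. There is a random environment with $kmJ$ experts, $J$ branching steps and independence number at most $k$, on which every learner has expected regret $\Omega(\min\{T,\sqrt{TkJ\log m}\})$.*

**Proof** In each block, $km$ experts are born and divided into $k$ disjoint cliques of size $m$. All older experts join the first clique. One uniformly chosen newborn is *good* and has mean loss $1/2-\delta$ in this block, where
$$\delta=\min\Big\{\frac14,\ \frac18\sqrt{\frac{kJ\log(1+m/64)}{2T}}\Big\}.$$
All other active experts have mean $1/2$. The good expert is the parent of the next block's newborns.

The last good expert has mean loss $1/2-\delta$ at every step. It therefore suffices to show that, at each step, the learner plays the current good expert with probability at most $7/8$. The regret is then at least $\delta T/8$.

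Fix a block of length $\tau$, condition on everything before it, and let $r=\lfloor16\tau/k\rfloor$. We may generate the feedback from one sequence of independent loss vectors per clique, whose $s$-th vector is revealed on the $s$-th visit to that clique. Let $\mathbb P_i$ be the law when newborn $i$ is good, and let $\mathbb P_0$ be the law when all means are $1/2$.

Let $Z_i$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ on the first $r$ vectors of the clique of $i$. Under $\mathbb P_0$ the $Z_i$ are independent, with mean one and
$$\mathbb E_0Z_i^2=(1+4\delta^2)^r\le1+m/64.$$

Let $E_g$ be the event that clique $g$ is visited more than $r$ times in the block. This event does not depend on that clique's vectors after the $r$-th. The average $\bar Z_g$ of $Z_i$ over the newborns of $g$ has variance at most $1/64$. Writing $g(i)$ for the clique of $i$, we get
$$\frac1{km}\sum_i\mathbb P_i(E_{g(i)})=\frac1k\sum_g\mathbb E_0[\mathbf 1_{E_g}\bar Z_g]\le\frac{\tau}{k(r+1)}+\frac12\sqrt{\frac1{64}}\le\frac18.$$

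Likewise, the event that $i_t=i$ with at most $r$ earlier visits to $g(i)$ does not depend on that clique's later vectors. The average over $i$ of its $\mathbb P_i$-probability is at most
$$\frac{\mathbb E_0\max_iZ_i}{km}\le\frac{\sqrt{km(1+m/64)}}{km}\le\sqrt{\frac{33}{64}}<\frac34.$$
The two bounds sum to at most $7/8$. ∎

### C.2. Many time scales

Hiding a good period where the learner rarely looks is a familiar device (see Daniely et al., 2015), and our change of measure is that of Auer et al. (2002). The new point is to do this at many scales at once within one tree.

**Lemma 10** *Let $n\ge1$ and $L\ge40$, and let $J\le T$ be a positive multiple of $2^L$. There is a random environment with $nJ$ experts, $J$ branching steps and independence number at most $n2^L+1$, on which every learner has expected regret $\Omega(\min\{T,\sqrt{TnJL}\})$.*

**Proof** In each block, $n$ experts are born. An *interval* is a set of blocks $\{(j-1)2^k+1,\dots,j2^k\}\subseteq[J]$ with $1\le k\le L$. Intervals of length $2^L$ are *epochs*. In $G_t$, the experts born in the current epoch are isolated, and all older experts form one clique. This gives the stated independence number.

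*Losses.* For an interval $I$, let $S_I$ be the set of experts born in its first half, and let $I^+$ be the set of steps in its second half. Independently for each $I$, declare it *lit* with probability $1/L$. If it is lit, choose $X_I$ uniformly from $S_I$.

Call a pair $(i,t)$ *favored* if $i=X_I$ and $t\in I^+$ for some lit $I$. Favored pairs have mean loss $1/2-\delta$, and all other active pairs have mean $1/2$, where
$$\delta=\min\Big\{\frac14,\ \frac1{60}\sqrt{\frac{nJL}T}\Big\}.$$
The sets $S_I\times I^+$ are pairwise disjoint. Indeed, if $(i,t)\in S_I\times I^+$, then $I$ is the smallest interval containing the blocks of both $b_i$ and $t$.

*Tree.* For $s\in[J+1]$, consider the lit intervals contained in $\{1,\dots,s-1\}$. Let $\mathcal M_s$ consist of those that are maximal under inclusion within this family. They are disjoint. Let $v_s=X_I$ for the last $I\in\mathcal M_s$, or let $v_s$ be a fixed expert of the first block if $\mathcal M_s$ is empty. For $2\le s\le J$, the experts born in block $s$ have parent $v_s$.

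*A good lineage.* We claim that
$$\pi_t(v_s)=X_I\qquad\text{for all }I\in\mathcal M_s\text{ and }t\in I^+.$$
Use induction on $s$, the claim being empty if $\mathcal M_s=\emptyset$. Let $I$ be the last member of $\mathcal M_s$. Then $v_s=X_I$ is born in a block $s'<s$ in the first half of $I$, so the claim holds for $I$. Any other $I'\in\mathcal M_s$ ends before $I$ begins, and hence belongs to $\mathcal M_{s'}$. For $t\in I'^+$, we obtain $\pi_t(v_s)=\pi_t(v_{s'})=X_{I'}$. This proves the claim.

Each block lies in $L$ intervals, so it is covered by $\mathcal M_{J+1}$ with probability $1-(1-1/L)^L\ge1-1/e$. The second half of an interval contains at least a third of its steps. Thus the representatives of $v_{J+1}$ are favored on at least $(1-1/e)T/3\ge T/5$ steps in expectation. Since $v_{J+1}$ depends only on the hidden choices,
$$\mathbb E\min_i\sum_t\ell_{t,i}\le\frac T2-\frac{\delta T}5.\tag{5}$$

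*The learner.* For $i\in S_I$, let $T_{I,i}$ count the plays of $i$ during $I^+$. Let $\mathbb P_{I,0}$ be the law conditioned on $I$ being unlit. Let $\mathbb P_{I,i}$ be the law conditioned on $I$ being lit with $X_I=i$. Put $\nu_{I,i}=\mathbb E_{I,0}T_{I,i}$.

Disjointness gives $\sum_{I,i}T_{I,i}\le T$. Also $\mathbb ET_{I,i}\ge(1-1/L)\nu_{I,i}$, so
$$\sum_{I,i}\nu_{I,i}\le2T.\tag{6}$$

The hidden choices of all intervals other than $I$ have the same distribution under $\mathbb P_{I,0}$ and $\mathbb P_{I,i}$. Given those choices, the tree revealed up to the last step of $I$ is identical under the two laws, because parents depend only on intervals that have ended. The loss distributions of active experts differ only for expert $i$ during $I^+$. In that period $i$ is isolated, so its loss is seen only when it is played.

By the chain rule, the relative entropy between the two laws of the history up to the end of $I$ is at most
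$$\nu_{I,i}\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12-\delta)\big)=-\tfrac12\nu_{I,i}\log(1-4\delta^2)\le4\delta^2\nu_{I,i}.$$
Pinsker's inequality now gives
$$\mathbb E_{I,i}T_{I,i}\le\nu_{I,i}+|I^+|\,\delta\sqrt{2\nu_{I,i}}.$$

We have $|I^+|/|S_I|\le2T/(nJ)$, and there are $nJL/2$ pairs $(I,i)$ with $i\in S_I$. By (6) and Cauchy–Schwarz, the expected number of favored plays is
$$\sum_{I,i}\frac{\mathbb E_{I,i}T_{I,i}}{L|S_I|}\le\frac{2T}L+\frac{2T\delta}{nJL}\sqrt{2nJLT}\le T\Big(\frac1{20}+\frac{2\sqrt2}{60}\Big)\le\frac T{10}.$$
The learner's expected loss is therefore at least $T/2-\delta T/10$. By (5), its expected regret is at least $\delta T/10$. ∎

### C.3. Proofs of Theorems 6 and 7

Let $\rho=\alpha M/N$. We distinguish three cases and use (1) in each.

*Case $\rho\le1/2$.* Apply Lemma 9 with $k=\alpha$, $J=M$ and $m=\lfloor1/\rho\rfloor\ge2$. Then $kmJ\le N$ and $kJ\log m=\Theta(\Lambda(N,\alpha M))$.

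*Case $1/2<\rho\le2^{41}$.* Here $\Lambda(N,\alpha M)=\Theta(N)$. Apply Lemma 9 with $m=2$, $J=\min\{M,\lfloor N/2\rfloor\}$ and $k=\lfloor N/(2J)\rfloor$. If $J=M$, then $k\le N/(2M)<\alpha$. Otherwise $k=1$. In both cases $k\le\alpha$ and $N/4\le kJ\le N/2$.

*Case $\rho>2^{41}$.* Apply Lemma 10 with
$$L=\lfloor\log_2\rho\rfloor-1,\qquad n=\lfloor N/M\rfloor,\qquad J=2^L\lfloor M/2^L\rfloor.$$
Since $2^L\le\rho/2\le M/2$, we have $M/2\le J\le M$ and $N/4\le nJ\le N$. Moreover $1\le n2^L\le\alpha/2$, so the independence number is at most $\alpha$. Finally, $nJL=\Theta(N\log\rho)=\Theta(\Lambda(N,\alpha M))$.

Deleting edges from these deterministic graphs only removes information. The bound for $\alpha=N$ therefore holds with bandit feedback, which completes the proof of Theorem 6.

For Theorem 7, take $\alpha=N$ and $M=K$. Fix hidden choices for which the conditional expected regret is at least its average. The tree is then deterministic. The full loss vectors, including the copied coordinates, are independent across steps and identically distributed within each of at most $K$ blocks. This is a stochastic environment with at most $K$ tasks, and $\Lambda(N,NK)=\Theta(N\log(1+K))$. ∎
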